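# A CNN-based Adaptive Controller in Which Depth Three Replaces the Sliding-Mode Term

Claude

*Autonomous unpublished manuscript*

## Abstract

This letter shows that depth can do the work of the sliding-mode term in a class of convolutional neural network (CNN)-based adaptive controllers. The plant is $\dot x=f(t,x)+u$, where $f$ is unknown and grows at most cubically, and the reference is bounded and Lipschitz. Each control input is produced by a fixed-size leaky-ReLU network. Its first layer receives the current tracking error and a filtered sensor history, and is the only layer with biases. All layers follow the continuous-time gradient law from suitably scaled initial weights. The weights after the first layer are kept nonnegative by projection, which is unnecessary for tree-structured networks.

Three results are proved: 1) with three or more layers, the error converges to zero from every initial state, at any width and learning rate, without a robustifying term or an approximation assumption; 2) the integral of the squared error then has an explicit bound independent of the plant, reference, and initial state; and 3) with one or two layers, the worst-case integral under bounded disturbances grows like $t^{1/3}$ or $\log t$, respectively, and the error can fail to converge. The cubic exponent is sharp. The weights of the deep controller may grow, at most like $t^{1/4}$, and its control input is bounded under one further weight constraint.

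## I. Introduction

Neural networks usually enter adaptive control as approximators of unknown dynamics, and stability is shown by comparing the current weights with ideal ones. When hidden layers are adapted, this comparison leaves a Taylor remainder that a separate feedback term must dominate. The approach was developed for one hidden layer in [1] and for deep networks in [2], [3]. There, a sliding-mode term gives asymptotic tracking, and removing it leaves ultimate boundedness.

Global guarantees for gradient laws are known when the model is linear in its weights [4] or the loss satisfies a weak convexity condition [5]. Multilayer networks generally have neither property. Depth therefore appears in these stability analyses as a difficulty. A recent power-balance analysis traces the instability of deep controllers to the drift of their hidden layers [6].

Ryu and Choi [7] extended the Lyapunov approach to CNNs acting on stacked sensor data. Their asymptotic result also rests on a term $k_s\,\mathrm{sgn}(e)$. In their notation, the gain condition implies $k_s\ge\Phi'_M\bar\theta+\bar\Delta$, which bounds the network output plus the residual. The switching term is thus strong enough to reject the uncertainty unaided, which leaves open what the adapted network achieves by itself. Their design, however, has a feature that their analysis does not use: the tracking error is both the training signal and an input of the network.

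This letter uses that feature to prove global asymptotic tracking with the network as the entire controller. The result covers fully actuated plants of at most cubic growth, including both simulation examples of [7]. The network has a fixed size, and its weights may move arbitrarily far from their initial values. Three layers suffice, whereas with fewer layers no width guarantees a square-integrable error. To the author's knowledge, neither the convergence theorem nor this depth threshold was previously known.

The architecture differs from [7] in the following respects:

- The activations are of leaky-ReLU type, and only the first layer has biases.
- Each control input has its own network, which receives the current error at every convolution position.
- The stacked data are low-pass filtered.
- Each hidden channel starts with a larger outgoing than incoming weight norm.
- Weights after the first layer are nonnegative. For tree-structured networks this restriction disappears, and the law is unmodified backpropagation.

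Several ingredients come from earlier work. Passivity of backpropagation tuning appears in [1], conservation of layer imbalance in [8], and the rescaling of gradient flow by depth in [9]. Comparing one monotone weight with the total weight norm is the perceptron argument, applied to leaky-ReLU networks in [10]. Nonnegative upper layers were used in [11] for another purpose. Gains driven by $e^2$ and their dead-zone versions are classical [12], [13], and funnel control already achieves model-free asymptotic tracking with a purpose-built gain [14]. The contribution here is that backpropagation generates a sufficient gain by itself from depth three onward, despite the simultaneous drift of all the other weights.

## II. Problem Formulation

The following notation is used.

- $x_{(j)}$ is the $j$th element of $x$, $\mathbf 1$ is a vector of ones, and $v_+\triangleq\max\{v,0\}$.
- $\|\cdot\|$ is the Euclidean or Frobenius norm.
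- $\mathcal N_\Theta(\theta)$ is the normal cone of a closed convex set $\Theta$ at $\theta$.
- $c$ and $C$ are positive constants that are independent of time and may change between lines.
- Differential relations hold for almost every $t$.

The plant is

$$\dot x=f(t,x)+u,\qquad x,u\in\mathbb R^n. \tag{1}$$

**Assumption 1.** The function $f$ is measurable in $t$, continuous in $x$, and satisfies $\|f(t,x)\|\le C(1+\|x\|^3)$. The desired trajectory $x_d$ is bounded and Lipschitz.

The controller knows none of these bounds. With $e\triangleq x-x_d$ and $\Lambda\triangleq f(t,x)-\dot x_d$,

$$\dot e=\Lambda+u,\qquad \|\Lambda\|\le C(1+\|e\|^3). \tag{2}$$

The objective is to obtain $e\to0$ when $u$ consists only of the outputs of networks trained online by the gradient law.

## III. Controller Design

One scalar-output network $\Phi(z,X,\theta)$ is used for each component $z=e_{(j)}$. Here $X$ is the input matrix and $\theta$ is the weight vector. The index $j$ is omitted when a single network is discussed.

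The network has $L$ layers, whose weights are denoted by $\theta_1,\dots,\theta_L$. Each layer has finitely many channels, and channel $a$ carries a vector $v_a$ indexed by position. Channels in layers $1,\dots,L-1$ are called hidden.

### A. First Convolutional Layer

Let $P(X)$ be the matrix whose rows are the vectorized patches of $X$, each augmented by 1. Filter $i$ computes

$$v_i=w_i\,z\,\mathbf 1+P(X)\,\Omega_i. \tag{3}$$

The scalar $w_i$ multiplies the current error, and the last entry of $\Omega_i$ is the bias.

### B. Subsequent Convolutional and Fully-Connected Layers

A channel $a$ in layer $l\ge2$ computes

$$v_a=\sum_{m:\,a'\to a}W_mA_m\,\sigma_{a'}(v_{a'}). \tag{4}$$

The sum runs over connections $m$ from channels $a'$ of layer $l-1$, and two channels may share several connections. Each $W_m$ is a trainable scalar. Each $A_m$ is a fixed nonnegative matrix with $A_m\mathbf 1=\mathbf 1$. Shift matrices give convolution taps, averaging matrices give pooling, and coordinate selectors give fully-connected layers.

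The activation acts elementwise:

$$\sigma_a(v)=\begin{cases}\alpha_a^+v,&v\ge0,\\ \alpha_a^-v,&v<0,\end{cases}\qquad \alpha_a^\pm\in[\alpha,1],\quad\alpha>0.$$

This includes the leaky ReLU, its mirror image $-\sigma(-v)$, and the identity. Layer $L$ has one channel with one position, whose value is $\Phi$. The network is *tree-structured* if every hidden channel has exactly one outgoing connection.

Requiring $W_m\ge0$ preserves universal approximation. With mirrored activations, $\Phi(0,\cdot,\theta)$ can realize every one-hidden-layer leaky-ReLU network, and these are dense in the continuous functions on compact sets [15]. The proofs below do not use this fact.

### C. Control Law Development

The control input is

$$u_{(j)}=-\Phi^{(j)}\big(e_{(j)},X,\theta^{(j)}\big),\qquad j=1,\dots,n. \tag{5}$$

It contains no switching term, no separate linear feedback, and no derivative of the reference.

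### D. Network Input Matrix Design

As in [7], past errors, states, and inputs are stacked. Here they first pass through a filter:

$$
\begin{aligned}
T_f\dot\xi&=-\xi+\tanh\big([e^\top,x^\top,u^\top]^\top\big),\\
X(t)&=[\xi(t),\xi(t-T_s),\dots,\xi(t-(n_0-1)T_s)]^\top,
\end{aligned}\tag{6}
$$

where $T_f,T_s>0$ and $\xi=0$ for $t\le0$. The entries of this matrix are bounded by 1, and their derivatives by $2/T_f$.

**Assumption 2.** The matrix $X$ consists of the stack (6), of given bounded Lipschitz functions of time, or of both.

## IV. Weight Adaptation Law

### A. Jacobians

At a given $(z,X,\theta)$, freeze the slope of every activation, allowing either slope where its argument is zero. The frozen network is a polynomial that agrees with $\Phi$ at that point. Let $\mathcal G(z,X,\theta)$ be the convex hull of the gradients of these finitely many polynomials. This set-valued map is upper semicontinuous with compact convex values. Write its elements as $g=(g_z,g_X,g_\theta)$.

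Along an absolutely continuous curve, for almost every $t$ and every $g\in\mathcal G$,

$$\dot\Phi=g_z\dot z+\langle g_X,\dot X\rangle+\langle g_\theta,\dot\theta\rangle. \tag{7}$$

Indeed, the argument of an activation has zero derivative almost everywhere on its zero set, so the choice of slope there is immaterial. Induction over the layers gives (7); see also [16].

A frozen network is linear in each $\theta_l$. It is also unchanged when the incoming weights $\theta_a^{\rm in}$ of a hidden channel are multiplied by a positive number and its outgoing weights $\theta_a^{\rm out}$ are divided by that number. Hence

$$\langle g_{\theta_l},\theta_l\rangle=\Phi,\qquad \langle g_a^{\rm in},\theta_a^{\rm in}\rangle=\langle g_a^{\rm out},\theta_a^{\rm out}\rangle. \tag{8}$$

Let $d_i$ be the gradient backpropagated to $v_i$, and set $\delta_i\triangleq\mathbf 1^\top d_i$. Then

$$g_{w_i}=\delta_iz,\qquad g_{\Omega_i}=P(X)^\top d_i,\qquad g_z=\sum_i\delta_iw_i. \tag{9}$$

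In particular, the gradient with respect to the bias is $\delta_i$. If all $W_m\ge0$, then $\delta_i$ is a sum of nonnegative contributions from the paths joining filter $i$ to the output. Since $A_m\mathbf 1=\mathbf 1$, every such path satisfies

$$\delta_i\ge\alpha^{L-1}\prod_{m\in\text{path}}W_m. \tag{10}$$

### B. Derivation of the Adaptation Law

For $\mu\in(0,\infty]$, define

$$\Theta\triangleq\{\theta:\ W_m\ge0\ \text{for all }m,\quad \|\Omega_i\|\le\mu w_i\ \text{for all }i\}.$$

When $\mu=\infty$, the second condition is omitted and the first layer is unconstrained. With a learning rate $\gamma>0$, the adaptation law is

$$\dot\theta=\gamma z\,g_\theta-\nu,\qquad \theta\in\Theta,\quad g\in\mathcal G,\quad \nu\in\mathcal N_\Theta(\theta). \tag{11}$$

This is the projected gradient law of [7] with $A_c=-I$, $\Gamma=\gamma I$, no damping, and a cone in place of a ball.

A solution is an absolutely continuous trajectory with measurable selections $g$ and $\nu$. Local solutions exist by the following result [17], applied on successive intervals of length $T_s$. In finite dimensions, an inclusion $\dot\zeta\in F(t,\zeta)-\mathcal N_{\mathcal K}(\zeta)$ is locally solvable if $\mathcal K$ is closed and convex and $F$ is locally bounded, measurable in $t$, and upper semicontinuous in $\zeta$, with nonempty compact convex values. A solution that remains bounded on a finite interval can be continued. Uniqueness is not needed.

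The set $\Theta$ is a product of cones, one for each filter and each $W_m$. Thus $\nu$ is orthogonal to $\theta$ in every factor. Also $\langle\nu,\dot\theta\rangle=0$, since $\theta$ lies in $\Theta$ both before and after time $t$. Consequently,

$$\|\dot\theta\|^2=\gamma z\langle g_\theta,\dot\theta\rangle,\qquad \langle\dot\theta,\vartheta\rangle\ge\gamma z\langle g_\theta,\vartheta\rangle\quad\text{for all }\vartheta\in\Theta. \tag{12}$$

**Assumption 3.** At $t=0$, every hidden channel has a positive margin $b_a$, defined by

$$b_a^2\triangleq\|\theta_a^{\rm out}\|^2-\|\theta_a^{\rm in}\|^2>0. \tag{13}$$

This is only a scaling condition. If every hidden channel has a nonzero outgoing weight, multiplying layer $l$ by $\varsigma^{\,l-(L+1)/2}$ with large $\varsigma$ enforces (13) and leaves $\Phi$ unchanged.

## V. Stability Analysis

Let $N$ be the largest number of outgoing connections of a hidden channel, and define

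$$y\triangleq\Phi(z,X,\theta),\qquad s\triangleq\sqrt{1+\|\theta_1\|^2},\qquad \beta\triangleq\alpha^{L-1}N^{-L(L-1)/4}.$$

For $L=1$, set $\beta=b_i=1$. At each time, let $i^*$ be a filter that maximizes $w_i^2+\|\Omega_i\|^2$. The following lemma takes the place of the usual Taylor expansion.

**Lemma 1.** Under Assumptions 2 and 3, the margins $b_a$ are constant along (11), and

$$s\dot s=\gamma zy,\qquad \|\theta\|\le Cs,\qquad |y|\le Cs^L(1+|z|). \tag{14}$$

Every $w_i$ is nondecreasing, with

$$\dot w_i\ge\gamma\delta_iz^2,\qquad \beta\big(b_i^2+w_i^2+\|\Omega_i\|^2\big)^{\frac{L-1}2}\le\delta_i\le Cs^{L-1}. \tag{15}$$

In particular, $\delta_{i^*}\ge cs^{L-1}$. Finally,

$$\dot y=k\dot z+Kz+r,\qquad k\triangleq\sum_i\delta_iw_i, \tag{16}$$

where

$$-Cs^{L-1}\le k\le Cs^L,\qquad c\le \frac{K}{s^{2L-2}}\le C(1+z^2),\qquad |r|\le Cs^L. \tag{17}$$

*Proof.* The identities (8) and the factorwise orthogonality of $\nu$ show that $b_a$ is constant and $s\dot s=\gamma zy$. Summing (13) over a layer shows that $\|\theta_{l+1}\|^2-\|\theta_l\|^2$ is constant, so $\|\theta\|\le Cs$. Linearity of the frozen networks in each layer then gives the upper bounds on $|y|$ and $\delta_i$, together with

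$$\|g_\theta\|\le Cs^{L-1}(1+|z|),\qquad |g_z|+\|g_X\|\le Cs^L.$$

The unit vector of the coordinate $w_i$ belongs to $\Theta$, so (9) and (12) give $\dot w_i\ge\gamma\delta_iz^2$.

The outgoing weights of filter $i$ have norm $o_i=(b_i^2+w_i^2+\|\Omega_i\|^2)^{1/2}$. One of them is therefore at least $o_iN^{-1/2}$. If the channel it enters is hidden, (13) shows that this channel has an outgoing weight of at least $o_iN^{-1}$. Continuing to the output gives a path whose $l$th weight is at least $o_iN^{-l/2}$. Now (10) proves (15).

Equation (16) is (7) with $r=\langle g_X,\dot X\rangle$. The lower bound on $k$ follows from $w_i(t)\ge w_i(0)$. For $z\ne0$, (12) gives

$$K=\frac{\|\dot\theta\|^2}{\gamma z^2}\le\gamma\|g_\theta\|^2.$$

For the lower bound, choose $\vartheta\in\Theta$ with $w_{i^*}=1$, the bias of filter $i^*$ equal to $\min\{\mu,1\}\,\mathrm{sgn}(z)$, and all other entries zero. Then (9) and (12) give $\|\dot\theta\|\ge c\,\delta_{i^*}|z|$, so $K\ge cs^{2L-2}$. For $z=0$, (12) gives $\dot\theta=0$, and one may set $K=s^{2L-2}$. ∎

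The main result can now be stated.

**Theorem 1.** Let Assumptions 1–3 hold, and let every network have $L\ge3$ layers. For every $\gamma>0$, $\mu\in(0,\infty]$, and $x(0)$, each maximal solution of (1), (5), (11) is defined on $[0,\infty)$ and has the following properties.

1. If $b$ is the largest first-layer margin of network $j$, then
$$\int_0^\infty e_{(j)}^2\,dt\le\frac{\pi}{\gamma\beta\,b^{L-2}}. \tag{18}$$
2. The weights satisfy $\|\theta(t)\|=O(t^{1/4})$.
3. The tracking error satisfies $e(t)\to0$ as $t\to\infty$.
4. If $\mu<\infty$, the control input $u$ is bounded.

*Proof.* **Step 1: the integral bound.** For the filter with margin $b$, (15) gives

$$\gamma\beta z^2\le\frac{\dot w_i}{(b^2+w_i^2)^{(L-1)/2}}\le b^{2-L}\frac{d}{dt}\arctan\frac{w_i}{b}.$$

Integration proves (18) on the interval of existence. No property of the plant has been used.

**Step 2: global existence.** Define

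$$V\triangleq\frac12\|e\|^2+\frac1{2\gamma}\sum_{j=1}^n s_j^2.$$

By (2) and (14), the network outputs cancel exactly:

$$\dot V=e^\top\Lambda\le C\|e\|+C\|e\|^2V. \tag{19}$$

Step 1 bounds $\int\|e\|^2$ and gives $\int_0^t\|e\|\le C\sqrt t$. Grönwall's inequality yields $V(t)\le C(1+\sqrt t)$. The solution is therefore global, and $\|e\|$ and $\|\theta\|$ are $O(t^{1/4})$. This proves properties 1 and 2.

Barbalat's lemma does not yet apply, because $\dot e$ may be unbounded. The next three steps exclude arbitrarily narrow error spikes.

**Step 3: normalized dynamics.** For each network, set

$$S\triangleq s^{L-1},\qquad q\triangleq y/S,\qquad \kappa\triangleq k/S,\qquad h\triangleq K/S^2,$$

and let a prime denote $S^{-1}d/dt$. Equations (2), (14), and (16) become

$$z'=\frac{\Lambda_{(j)}}S-q,\qquad q'=-\kappa q+hz+\Delta,\qquad \frac{S'}S=(L-1)\gamma\frac{zq}{s^2}, \tag{20}$$

where $\Delta=\kappa\Lambda_{(j)}/S+r/S^2-qS'/S$. Lemma 1 and the inequality $s^{2-L}\le1/s$ give

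$$
\begin{gathered}
-C\le\kappa\le Cs,\qquad c\le h\le C(1+z^2),\qquad |q|\le Cs(1+|z|),\\
|\Delta|\le C\frac{1+\|\Lambda\|}{s}+C\frac{|z|q^2}{s^2}\le C(1+\|e\|^3).
\end{gathered}\tag{21}
$$

Thus (20) is a forced oscillator with damping $\kappa$. For every $M\ge1$,

$$\int_{\{t:\ \kappa\le M\}}z^2S\,dt<\infty. \tag{22}$$

To see this, note that $\kappa\ge(\delta_{i^*}/S)w_{i^*}-C$ and $\delta_{i^*}/S\ge c$. Hence $\kappa\le M$ implies $w_{i^*}\le CM$. At such times, (15) gives

$$z^2S\le C\dot w_{i^*}\le C\sum_{i:\ w_i\le CM}\dot w_i.$$

The right side has a finite integral because each $w_i$ is nondecreasing.

**Step 4: times at which all errors are small and all $q_j$ are bounded.** Let $F\triangleq z\tanh(q)/S$. Then

$$\dot F=z'\tanh q+z\,\mathrm{sech}^2(q)\,q'-z\tanh(q)\frac{S'}S.$$

The last term, with its sign, is nonpositive by (20). Using $q\tanh q\ge|q|-1$, $|q|\,\mathrm{sech}^2q\le1$, and (21),

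$$\dot F\le-|q|+C\big(1+s|z|+\|e\|^4\big).$$

Steps 1 and 2 give $\int_0^ts|z|=O(t^{3/4})$, $\int_0^t\|e\|^4=O(t^{1/2})$, and $F=O(t^{1/4})$. Therefore $\int_0^t|q|=O(t)$. There is consequently a constant $C_0$ such that, for all $T\ge1$,

$$\int_T^{2T}\Big(\sum_j|q_j|+T\|e\|^2\Big)dt\le C_0T.$$

Each interval $[T,2T]$ thus contains a time $t_0$ with

$$\sum_j|q_j(t_0)|\le C_0,\qquad \|e(t_0)\|^2\le C_0/T. \tag{23}$$

**Step 5: convergence.** While all $|e_{(j)}|\le1$, there are constants $\lambda$ and $C_1$ such that $\|\Lambda\|\le\lambda$ and, by (20) and (21),

$$q'\le C_1q\quad\text{whenever }q\ge1.$$

Fix $Q>\max\{1,C_0,2\lambda,8C_1\}$, and let $\epsilon\in(0,1/2)$. Take a time $t_0$ from (23) so late that $\|e(t_0)\|<\epsilon$. Suppose that there is a first time $t_1>t_0$ at which some network has $|q|=2Q$ or $|z|=2\epsilon$. The relations (20) and (21) are symmetric under a joint change of sign, so only positive values need to be considered.

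*Case $q(t_1)=2Q$.* Consider the last interval on which $q$ passes from $Q$ to $2Q$. There $q'\le2C_1Q$ and $z'\le\lambda-Q\le-Q/2$. Thus $q+4C_1z$ is nonincreasing. Since $|z|\le1$, this gives $Q\le8C_1$, a contradiction.

*Case $z(t_1)=2\epsilon$.* Let $J$ be the last interval on which $z$ passes from $\epsilon$ to $2\epsilon$, so that $z\ge\epsilon$ on $J$. From now on, constants may depend on $Q$, but not on $\epsilon$, $M$, or $t_0$. Set $p\triangleq\lambda/S-q$. On $J$, (20) and (21) imply

$$|p|\le3Q,\qquad z'\le p,\qquad p'\le-\kappa p-c\epsilon+C/s. \tag{24}$$

Choose $M\ge6Q/\epsilon$ so large that $\kappa>M$ forces $C/s\le c\epsilon$ in (24). This is possible because $\kappa\le Cs$, and the choice is independent of $t_0$. Define $U\triangleq z+p_+/M$. Almost everywhere on $J$:

- If $p\le0$, then $U'=z'\le0$.
- If $p>0$ and $\kappa>M$, then $U'\le p(1-\kappa/M)\le0$.
- If $p>0$ and $\kappa\le M$, then $U'\le C$, because $\kappa\ge-C$.

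Over $J$, the function $U$ increases by at least $\epsilon-3Q/M\ge\epsilon/2$. Hence

$$\frac\epsilon2\le C\int_{J\cap\{\kappa\le M\}}S\,dt\le\frac{C}{\epsilon^2}\int_{\{t\ge t_0:\ \kappa\le M\}}z^2S\,dt.$$

By (22), this is false for every network once $t_0$ is large enough.

Thus all $|e_{(j)}|<2\epsilon$ from some time onward. Since $\epsilon$ is arbitrary, property 3 follows. Property 4 is proved in Appendix A. ∎

The projection can be removed for suitable connection patterns.

**Corollary 1.** Let Assumptions 1–3 hold and $L\ge3$. Allow initial weights of arbitrary signs, and use the unmodified law $\dot\theta=\gamma zg_\theta$.

1. If every network is tree-structured, all maximal solutions are global and satisfy properties 1–3 of Theorem 1, with $\beta=\alpha^{L-1}$.
2. Suppose only that each network has a filter joined to the output by exactly one path. Then global existence and properties 1 and 2 hold, with $\beta=\alpha^{L-1}$ and with $b$ the margin of that filter.

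*Proof.* Conservation of the margins and (14) do not depend on signs. If channel $a$ has a single outgoing weight, its modulus stays at least $b_a$, so its sign is constant. The substitution

$$(\theta_a^{\rm in},\theta_a^{\rm out},\sigma_a(v))\mapsto(-\theta_a^{\rm in},-\theta_a^{\rm out},-\sigma_a(-v))$$

preserves $\Phi$. It also preserves the gradient law, since it is an orthogonal change of weights. Applied from the output backward, it makes all $W_m$ of a tree positive. The trajectory then solves (11) with $\mu=\infty$ and $\nu=0$.

In the second case, the same substitution makes the unique path positive. Its filter then satisfies $\dot w_i\ge\gamma\alpha^{L-1}(b_i^2+w_i^2)^{(L-1)/2}z^2$. Steps 1 and 2 use only this inequality and (14). ∎

A convolutional layer with any number of filters, followed by global average pooling, a linear readout, and one trainable scalar factor, is a tree-structured network with $L=3$.

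**Remark 1.** The mechanism is a self-generated gain. The weight $w_i$ would become infinite before the error integral could exceed (18), while (19) keeps it finite. The input approaches the desired policy $u^*=-\Lambda$ in the moving-average sense, since $\int_t^{t+T}(u-u^*)=e(t+T)-e(t)\to0$. The theorem does not assert that the network identifies $f$, or that the history in $X$ improves the bound.

**Remark 2.** Property 2 cannot be strengthened to bounded weights. If the weights are bounded, (16) makes $u$ Lipschitz in time. Such an input cannot match all short moving averages of a square-wave disturbance, as $e\to0$ would require.

## VI. Comparative Analysis

The comparisons in this section are analytical.

### A. Effects of Design Parameters

The next result describes what can be gained by changing the learning rate or adding a dead zone.

**Proposition 1.** Let Assumptions 2 and 3 hold and $L\ge3$.

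1. *Growth exponent.* Let $n=1$, $x_d=0$, and $f=|x|^{3+\epsilon}$ with $\epsilon>0$. For every network, $\gamma$, $\mu$, and $\theta(0)$, solutions with sufficiently large positive $x(0)$ escape in finite time.
2. *Learning rate.* Let $\mu<\infty$. Replace the cubic bound in Assumption 1 by boundedness of $f$ on bounded sets of $x$, uniformly in $t$. For each bounded set of initial states, all conclusions of Theorem 1 hold when $\gamma$ is sufficiently large.
3. *Dead zone.* Let Assumption 1 hold and fix $\epsilon>0$. Replace the factor $z$ in (11) by $D(z)\triangleq\mathrm{sgn}(z)(|z|-\epsilon)_+$. Then all signals are bounded, the weights converge, and $\limsup_{t\to\infty}|e_{(j)}|\le\epsilon$.

*Proof.* 1) While $\|\theta-\theta(0)\|\le1$ and $z\ge1$, one has $|y|\le Cz$ and $\|\dot\theta\|\le Cz^2$, with $C$ independent of $z(0)$. For large $z(0)$, it follows that $\dot z\ge z^{3+\epsilon}/2$ and

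$$\|\theta-\theta(0)\|\le2C\int_{z(0)}^\infty v^{-1-\epsilon}\,dv<1.$$

These inequalities therefore persist until $z$ escapes.

2) Let $\bar P$ bound the row norms of $P(X)$. If $|z|\ge\mu\bar P$, every entry of (3) has the sign of $z$ or is zero, so $zy\ge0$. Take $R\ge\mu\bar P$ bounding all initial errors, and let $\lambda$ bound $\|\Lambda\|$ on $\max_j|e_{(j)}|\le R+1$. A passage of $|z|$ from $R$ to $R+1$ has outward speed at most $\lambda$, so it contributes at least $R^2/\lambda$ to $\int z^2$. Step 1 excludes this for large $\gamma$. Thus $\Lambda$ is bounded, and the proof of Theorem 1 applies.

3) The margins remain constant, while $s\dot s=\gamma D(z)y$ and $\dot w_i\ge\gamma\delta_izD(z)$. Since $zD(z)=D(z)^2+\epsilon|D(z)|$, Step 1 shows that $D(e)$, taken elementwise, is integrable and square integrable. Replace $\|e\|^2$ by $\|D(e)\|^2$ in $V$. Then

$$\dot V=D(e)^\top\Lambda\le C\|D(e)\|+C\|D(e)\|^2V,$$

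so $V$, and hence every signal, is bounded. The weights converge because $\|\dot\theta\|\le C|D(z)|$. Barbalat's lemma [18] gives $D(e)\to0$. ∎

### B. Deep vs. Shallow Networks

The following theorem shows that width cannot substitute for the third layer.

**Theorem 2.** Consider the scalar plant $\dot e=\Lambda(t)+u$ with measurable $|\Lambda|\le1$. Apply (5) and (11) under Assumptions 2 and 3, with $L\in\{1,2\}$. Set $R_1(t)\triangleq t^{1/3}$ and $R_2(t)\triangleq\log t$.

1. Fix any architecture, $\gamma$, $\mu$, and initial condition. Every maximal solution is global and satisfies $\int_0^te^2\le CR_L(t)$ for large $t$. For some piecewise constant $\Lambda$, there is a solution with $\int_0^te^2\ge cR_L(t)$ for all large $t$.
2. Take one filter, a scalar exogenous input $X$, the identity activation, and $\mu=\infty$. For every $\gamma$ and initial condition, there are signals with $|\Lambda|,|X|,|\dot X|\le1$ such that $e(t)\not\to0$.

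*Proof.* Write $z=e$ and $\tau(t)\triangleq\int_0^tz^2$. Since $\dot V\le|z|\le\sqrt{2V}$, solutions are global, $s\le C(1+t)$, and $s^2\le C(1+\sqrt{t\tau})$. For $L=1$, (15) gives $\tau\le Cs$, so $\tau=O(t^{1/3})$. For $L=2$, it gives $\gamma\beta\dot\tau\le\dot w_i/\sqrt{b_i^2+w_i^2}$, so $\tau\le C(1+\log s)=O(\log t)$.

For the lower bound, define $H(t)\triangleq1+V(0)+\int_0^t|z|$. Then $V\le H$ and $\dot H\le\sqrt{2H}$, so $H$ grows by at most a factor of 3 in unit time.

Construct consecutive intervals $J_m=[t_m,t_{m+1}]$, starting at $t_0=0$. Write $H_m=H(t_m)$ and $\tau_m=\tau(t_m)$, and let $\ell_m\triangleq c_0H_m^{-L/2}$ for a small $c_0\le1$. On $J_m$, apply $\Lambda=-1$ if $y(t_m)\ge0$ and $\Lambda=1$ otherwise. End the interval after time $\ell_m$, or earlier if $|z-z(t_m)|$ reaches 1. The intervals do not accumulate, because $H$ and $\dot z$ are bounded on bounded time intervals.

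If $|z(t_m)|\ge2$, then $z^2\ge1$ on $J_m$. Otherwise $|z|\le3$ there. Since $2L-2\le L$, (16) and (17) then give

$$|\dot y|\le CH_m^{L/2}(1+|y|).$$

Set $Y\triangleq1+|y(t_m)|$. For small $c_0$, it follows that $|y-y(t_m)|\le Y/2$. Hence $\dot z$ has constant sign and modulus in $[Y/2,3Y/2]$. The mean of $z^2$ over $J_m$ is at least the variance of $z$, which is at least $(Y|J_m|)^2/48$. The stopping rule gives $Y|J_m|\ge\min\{\ell_m,2/3\}$. In both cases,

$$\tau_{m+1}-\tau_m\ge c\,\ell_m^2|J_m|.$$

Together with the Cauchy–Schwarz inequality, this yields

$$|J_m|\le CH_m^L(\tau_{m+1}-\tau_m),\qquad H_{m+1}-H_m\le CH_m^{L/2}(\tau_{m+1}-\tau_m).$$

For $L=1$, summation gives $H_m\le C(1+\tau_m)^2$ and $t_m\le C(1+\tau_m)^3$. For $L=2$, it gives $H_m\le C\exp(C\tau_m)$ and $t_m\le C\exp(C\tau_m)$. Since $|J_m|\le1$, the lower bounds hold for all large $t$.

Part 2 is proved in Appendix B. ∎

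**Table I. Guarantees under bounded disturbances**

| Depth | Worst-case $\int_0^te^2$ | $e(t)\to0$ |
|---|---|---|
| $L=1$ | of order $t^{1/3}$ | can fail |
| $L=2$ | of order $\log t$ | can fail |
| $L\ge3$ | bounded by (18) | always |

**Remark 3.** The threshold can be read from (17). Changes in the data move the output at a rate of at most order $s^L$, while adaptation corrects it with a gain of order $s^{2L-2}$. As the weights drift to large values, the correction outgrows the perturbation exactly when $L>2$.

## VII. Conclusion and Future Work

For the leaky-ReLU CNNs considered here, gradient adaptation of three or more layers was shown to give 1) global asymptotic tracking for fully actuated plants of at most cubic growth, with no robustifying term, and 2) a plant-independent bound on the error integral. Both the depth threshold and the growth exponent are sharp. Tree-structured networks achieve these guarantees with unmodified backpropagation.

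The results assume continuous-time operation and an exact, undelayed error measurement. Sampling, measurement noise, saturating activations, and hidden layers shared between control inputs remain to be studied. It is also open whether the control input is always bounded when $\mu=\infty$.

## Appendix

### A. Boundedness of the Control Input

Let $\mu<\infty$. By property 3, $z$ and $\Lambda$ are bounded. All $w_i$ are nonnegative and nondecreasing, and $s^2\le1+(1+\mu^2)\sum_iw_i^2$. Thus either $s$ is bounded, in which case so is $y$, or $s\to\infty$.

In the second case, for large $t$ one has $w_{i^*}\ge cs$ and hence $cs^L\le k\le Cs^L$. Set $\eta\triangleq s^{L-2}z$. Lemma 1 gives

$$\dot y=k(\psi\eta-y+\chi),\qquad \dot\eta=s^{L-2}(\Lambda_{(j)}-\omega y),$$

where

$$\psi=\frac{K}{ks^{L-2}},\qquad \chi=\Lambda_{(j)}+\frac rk,\qquad \omega=1-\frac{(L-2)\gamma z^2}{s^2}.$$

There are positive constants $\psi_0,\psi_1,\lambda$ such that, for all large $t$,

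$$\psi_0\le\psi\le\psi_1,\quad |\chi|\le\lambda,\quad |\Lambda_{(j)}|\le\tfrac\lambda2,\quad \tfrac12\le\omega\le1,\quad k\ge4\psi_1s^{L-2}.$$

Define

$$U\triangleq\max\left\{\eta+\frac{(\lambda-y)_+}{4\psi_1},\ -\eta+\frac{(\lambda+y)_+}{4\psi_1},\ \frac{|y|}{2\psi_1}\right\}.$$

Almost everywhere, $\dot U$ equals the derivative of any term attaining the maximum. It suffices to show that $\dot U\le0$ whenever $U$ exceeds a fixed constant.

If the third term attains the maximum, then $|\psi\eta|\le\psi_1U=|y|/2$. Hence $\frac d{dt}|y|\le k(\lambda-|y|/2)\le0$ for large $U$.

If the first term attains it, then $|y|\le2\psi_1U$. Thus $\eta\ge U/2-\lambda/(4\psi_1)\ge2\lambda/\psi_0$ for large $U$. Where $y\ge\lambda$, one has $\dot U=\dot\eta\le0$. Where $y<\lambda$, one has $\dot\eta\le s^{L-2}(\lambda-y)$ and $\dot y\ge k(\lambda-y)$, so

$$\dot U\le(\lambda-y)\Big(s^{L-2}-\frac{k}{4\psi_1}\Big)\le0.$$

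The second term is symmetric. Therefore $U$, and with it $y$, is bounded. ∎

### B. Persistent Bursts in Shallow Networks

For the network in part 2 of Theorem 2, write $\theta_1=(w,\Omega,B)$, where $B$ is the bias. Then

$$y=\delta\,(wz+\Omega X+B),\qquad \dot\theta_1=\gamma\delta z\,(z,X,1),$$

with $\delta=1$ for $L=1$ and $\delta=(b^2+\|\theta_1\|^2)^{1/2}$ for $L=2$. In both cases, $\min\{1,b\}\le\delta\le\max\{1,b\}\,s$. The following three phases can be started from any state with $|X|\le1$.

*Rest.* Set $\Lambda=0$ and move $X$ to zero at unit speed. Then $V$ is constant, so the weights are bounded. Since $\dot w\ge cz^2$, the error is square integrable. Both $\dot z$ and $\ddot z$ are bounded, so Barbalat's lemma gives $z\to0$ and $y=-\dot z\to0$. Hence $B\to0$.

After waiting long enough, move $z$ linearly to zero in unit time by applying $\Lambda=\dot z+y$. This disturbance and the resulting weight change can be made arbitrarily small. Thus, for every $\eta>0$, one can reach

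$$z=X=0,\qquad |B|\le\eta,\qquad \|\theta_1\|\le\bar\theta,$$

where $\bar\theta$ is independent of $\eta$.

*Drift.* Fix $R>\max\{\bar\theta+2,\ 6,\ 2/b\}$ and reset the clock. Impose $z=\eta^2\sin t$ and $X=\eta\sin t$ by applying $\Lambda=\dot z+y$, until $\Omega=R$. The weights obey

$$\dot\Omega=\gamma\delta\eta^3\sin^2t,\qquad \dot w=\eta\dot\Omega,\qquad \dot B=\gamma\delta\eta^2\sin t.$$

Let $C_R$ denote constants independent of $\eta$. While $\|\theta_1\|\le2R$, the elapsed time is at most $C_R\eta^{-3}$ and $|\dot\delta|\le C_R\eta^2$. Integration by parts gives $|B|\le C_R\eta$. Moreover, $|w|\le\bar\theta+2R\eta$, $|\Omega|\le R$, and $|\Lambda|\le C_R\eta$.

For small $\eta$, these estimates keep $\|\theta_1\|<2R$ and $|\Lambda|\le1$. The phase therefore ends with $\Omega=R$, $|w|\le R$, and $|B|\le1$.

*Burst.* Set $\Lambda=0$, move $X$ linearly to 1 over two time units, and hold it for one more. Suppose that $|z|\le\epsilon_0\le1/10$ throughout. Then $\|\dot\theta_1\|\le C\epsilon_0s$, where $C$ depends only on $\gamma$ and $b$. Since $s\le3R$ initially, $\epsilon_0$ can be chosen, depending only on $\gamma$ and $b$, so that $\theta_1$ moves by at most $R/10$. During the last time unit,

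$$y/\delta\ge0.9R-0.11R-(1+0.1R)\ge R/2.$$

Thus $z$ decreases by at least $\min\{1,b\}R/2>1$, a contradiction.

Each cycle therefore contains a time with $|z|>\epsilon_0$, and $\epsilon_0$ is the same for every cycle. Repeating the cycle gives $\limsup_{t\to\infty}|e(t)|\ge\epsilon_0$. ∎
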